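# Fully efficient slope estimation without outlier detection under mean shifts and an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks when the slopes of a linear model with mean shift outliers can be estimated as accurately as by least squares on the good observations, if the error distribution is unknown. The covariates are bounded and well spread, the errors are independent and identically distributed, and the outlier fraction stays below one half. The shifts may depend on the covariates but not on the errors. We propose to maximize, near a high breakdown initial fit, an average of the log modulus of the empirical characteristic function of the residuals. Suppose that the errors have finite variance, and that there are $s_+$ positive and $s_-$ negative shifts, all of size at least $\pi_n\gg\log n$. Suitably tuned, the estimator is asymptotically equivalent to oracle least squares whenever $s_+s_-=o(n^{3/2})$. This covers $o(n^{3/4})$ outliers of arbitrary signs and a constant fraction of outliers of one sign, even when they are much smaller than the largest errors. In fixed dimension, over errors with a bounded moment of order $2k>2$, we show that the minimax rate is $n^{-1/2}+r_n$, where $r_n=\min\{s_+s_-/n^2,\ (s_++s_-)\pi_n^{-2k}/n\}$. Full efficiency is attainable if and only if $r_n=o(n^{-1/2})$. Logarithmic separation is needed in general. Under sparsity and minimum signal conditions, the method extends to variable selection with exponentially many predictors.

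*Key words and phrases:* Cepstrum, characteristic function, full efficiency, mean shift model, minimax rate, outliers, robust regression, variable selection.

## 1 Introduction

A robust estimator is usually required to be efficient on clean data and bounded on contaminated data. One would like more: on contaminated data, it should be as accurate as least squares applied to the good observations alone. We study this property in the mean shift model

$$y_j=\alpha+x_j^{\rm T}\beta+\gamma_j+\epsilon_j,\qquad j=1,\ldots,n, \tag{1.1}$$

where observation $j$ is an outlier if $\gamma_j\neq0$. The covariates $x_j\in\mathbb R^p$ and the shifts $\gamma_j$ are nonrandom, so the shifts may be placed as unfavourably as possible in the design. The errors are independent with a common unknown distribution. There are $s_+$ positive and $s_-$ negative shifts, $s=s_++s_-$, and every nonzero shift has absolute value at least $\pi_n$.

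McCann and Welsch (2007) and She and Owen (2011) estimate the shifts by penalization. Kong, Bondell and Wu (2018) weight the penalty by the residuals of a robust initial fit, and assume only that the errors have a moment of order $2k$. They obtain a high breakdown point, and full efficiency when there are no outliers, a combination also achieved by Gervini and Yohai (2002). They further detect a linear number of outliers provided that $\pi_n\gg n^{1/(2k)}$, which makes every shift larger than every error. Once detection succeeds, one can delete the outliers and refit. The question left open is what can be done with smaller outliers.

Shifts that are independent of the covariates act as additional noise, and the slopes can then be estimated at the parametric rate (d'Orsi, Novikov and Steurer, 2021). Shifts that depend on the covariates create bias. For a bounded score function the bias is of order $s/n$, which leads to the familiar requirement $s=o(n^{1/2})$. A redescending score does better, but an outlier whose error cancels its shift still lands among the good points. Under a moment condition this can happen with probability of order $\pi_n^{-2k}$.

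Another line of work exploits the fact that outliers carry the same noise as good points. It includes Cai and Jin (2010), Carpentier et al. (2021) and Kotekal and Gao (2024) for normal errors, and Diakonikolas et al. (2026) and Kalavasis et al. (2026) for other distributions. These papers estimate a location or null parameter, and they take the error distribution as known, at least up to scale.

We show that in regression the error distribution need not be known. It appears as a common factor in the characteristic function of the residuals, and it drops out when the logarithm is differentiated with respect to the slopes. The remaining bias is controlled by the *product* $s_+s_-/n^2$, and we prove that this product is intrinsic to the problem. For errors with a bounded moment of order $2k>2$ and $\pi_n\gg\log n$, the consequences are as follows.

1. If all shifts have the same sign, any outlier fraction bounded below one half is compatible with full efficiency.
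2. With arbitrary signs, $o(n^{3/4})$ outliers are compatible with full efficiency. The exponent $3/4$ is sharp for shifts of polylogarithmic size.
3. With a constant fraction of each sign, full efficiency is attainable exactly when $\pi_n\gg n^{1/(4k)}$. This is the square root of the detection condition of Kong, Bondell and Wu (2018).

Two older ideas enter the method. Chambers and Heathcote (1981) estimate slopes from the log modulus of the empirical characteristic function, one frequency at a time. At a single frequency the logarithm does not affect the estimate, whereas in our average over frequencies it is essential. The second idea is the cepstrum of Bogert, Healy and Tukey (1963), which separates a signal from its echoes by Fourier analysis of a log spectrum. Here the outliers play the part of echoes of the error distribution. As far as we know, the estimator and the product law are new.

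Our results concern the slopes and not the intercept, and efficiency is measured against least squares. The paper is theoretical and reports no simulations. Section 2 describes the method, Section 3 states its properties and the matching lower bounds, and Section 4 treats high dimensional designs. All proofs are in the supplementary material that follows.

## 2 Methodology

Let $G=\{j:\gamma_j=0\}$, $\nu_\pm=s_\pm/n$ and $\nu=s/n$. Throughout, $\nu\le\bar\nu$ for a constant $\bar\nu<1/2$. The *oracle estimator* $\hat\beta^o$ is the slope vector of the least squares fit, with intercept, to the observations in $G$.

Choose a scale $M\ge1$ and put $\ell=\lceil\log n\rceil+2$. With $U_0,\ldots,U_\ell$ independent and uniform on $[-1,1]$, define the random frequency

$$\xi=\frac1M\Big(U_0+\frac1\ell\sum_{m=1}^{\ell}U_m\Big),\qquad v=E_\xi(\xi^2),$$

where $E_\xi$ averages over $\xi$ only. Repeated convolution is the classical way to obtain a compactly supported density with a very small Fourier tail. Our criterion is

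$$Q(b)=-\frac1v\,E_\xi\log\Big|\frac1n\sum_{j=1}^n\exp\{{\rm i}\xi(y_j-x_j^{\rm T}b)\}\Big|.$$

Given an initial estimate $\tilde\beta$ and a radius $R\ge1$, the *cepstral estimator* is

$$\hat\beta\in\mathop{\rm argmin}_{\|b-\tilde\beta\|\le R}Q(b). \tag{2.1}$$

Without outliers and for large $M$, $Q(b)$ is close to half the variance of the residuals. With outliers, the gradient of $Q$ at $\beta$ is, apart from sampling error, an average of the ratio of $\sum_jx_je^{{\rm i}\xi\gamma_j}$ to $\sum_je^{{\rm i}\xi\gamma_j}$. The error distribution has cancelled. Expanding the ratio gives terms that oscillate at sums of shifts. A sum of positive shifts is at least $\pi_n$, and $E_\xi$ removes such terms. Only sums that mix the two signs can survive.

### 2.1 Robust initial estimator

We need only an initial estimate with bounded error. Put $\eta_0=(1-2\bar\nu)/4$ and $z_j=(1,x_j^{\rm T})^{\rm T}$. One choice is least trimmed squares (Rousseeuw, 1984) with intercept, retaining $h=\lceil(1-\bar\nu-\eta_0)n\rceil$ residuals. Lemma 1 below shows that it is accurate enough.

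### 2.2 Algorithm

Under the conditions of Theorem 2, with probability tending to one, $Q$ is smooth and strongly convex on the whole ball in (2.1). Projected gradient descent from $\tilde\beta$ then converges geometrically. Each gradient is a one dimensional integral. Replacing it by an average over $N$ simulated frequencies causes an error of order $M(p/N)^{1/2}$. Thus no combinatorial search is needed beyond the initial fit.

### 2.3 Tuning parameter selection

The choice $M=\log n$ and $R=M^{1/2}$ uses no information about the errors or the outliers. It meets the tuning conditions of Theorem 2 whenever $\pi_n\ge3(\log n)^2$ and $s_+s_-=o(n^{3/2}/\log n)$. A more slowly growing $M$ reaches the exact boundary in Theorem 3.

## 3 Theoretical results

The design, the parameters and the error distribution may all change with $n$, so the conclusions hold uniformly under the stated conditions. Let $\Sigma_G$ be the covariance matrix of the $x_j$, $j\in G$, with divisor $|G|$. Let $K\ge1$ be a constant.

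### 3.1 Asymptotic theory in the presence of outliers

**Conditions (A)**

(A1) The errors are independent and identically distributed.

(A2) In addition, $E\epsilon_1=0$ and $\epsilon_1^2$ is uniformly integrable as $n$ varies.

Any fixed distribution with mean zero and finite variance satisfies (A2). No density or symmetry is required.

**Conditions (B)**

(B1) All entries of the $x_j$ are at most $K$ in absolute value, and $n^{-1}\sum_j|u^{\rm T}x_j|^3\le K$ for every unit vector $u$.

(B2) The smallest eigenvalue of $\Sigma_G$ is at least $1/K$.

(B3) ${\rm pr}(\|\tilde\beta-\beta\|\le R/2)\to1$.

(B4) For every unit vector $u\in\mathbb R^{p+1}$, at most $\eta_0n$ indices satisfy $|u^{\rm T}z_j|<1/K$.

For fixed $p$, the second part of (B1) follows from the first after enlarging $K$. Condition (B4) is a quantitative form of general position, and it supplies (B2) and (B3).

**Lemma 1** *Assume (A1) and (B4). Then $n^{-1}\sum_{j\in G}z_jz_j^{\rm T}$ and $\Sigma_G$ have smallest eigenvalue at least $1/(4K^2)$. If ${\rm pr}(|\epsilon_1|>t)\le\eta_0/2$, then with probability tending to one the least trimmed squares estimate of $(\alpha,\beta)$ has error at most $Kt(1+\eta_0^{-1/2})$.*

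The first theorem needs no moments. Write $\tau_M=E\min(1,|\epsilon_1|/M)$.

**Theorem 1** *Assume (A1), (B1)–(B3) and $\pi_n\ge eM\ell$. There is $c_0>0$, depending only on $K$ and $\bar\nu$, such that if $\tau_M+R/M\le c_0$, then*

$$\|\hat\beta-\beta\|=O_P\{Mp^{1/2}(n^{-1/2}+\nu_+\nu_-)\}.$$

For a fixed error distribution and bounded $R$, a large constant $M$ suffices. Hence, in fixed dimension, a constant fraction of positive shifts of size at least $C\log n$ leaves the root-$n$ rate intact, even under Cauchy errors. Letting $M$ grow gives full efficiency.

**Conditions (C)**

(C1) $M\to\infty$, $M=o(n^{1/2})$, $R=o(M)$ and $\pi_n\ge eM\ell$.

(C2) $M\nu_+\nu_-=o(n^{-1/2})$.

**Theorem 2** *Under (A1), (A2), (B1)–(B3), (C1), (C2) and $p=o(n)$,*

$$\|\hat\beta-\hat\beta^o\|=o_P\{(p/n)^{1/2}\}.$$

**Remark:** If $\pi_n/\log n\to\infty$, $s_+s_-=o(n^{3/2})$ and $R$ is bounded, then (C1) and (C2) hold for any $M$ that grows slowly enough. For fixed $p$, Theorem 2 gives $\hat\beta$ the limiting distribution of the oracle estimator. The case $s=0$ is full efficiency in the usual sense.

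### 3.2 Limits of full efficiency

Fix $p$ and a real number $k>1$. For a given design, let $\mathcal P_n(s_+,s_-,\pi_n)$ consist of all models (1.1) satisfying (A1) in which

- $\alpha$ and $\beta$ are arbitrary;
- $E\epsilon_1=0$ and $E|\epsilon_1|^{2k}\le1$;
- at most $s_+$ shifts are positive and at most $s_-$ are negative, and all nonzero shifts have size at least $\pi_n$.

Define

$$r_n=\min\{\nu_+\nu_-,\ \nu\pi_n^{-2k}\}.$$

**Theorem 3** *Assume (B1), (B4), $s_++s_-\le\bar\nu n$ and $\pi_n/\log n\to\infty$.*

*(i) Some estimator of $\beta$ has error $O_P(n^{-1/2}+r_n)$ uniformly over $\mathcal P_n$. Conversely, there is $c>0$ such that, for large $n$, every estimator has error at least $c(n^{-1/2}+r_n)$ with probability at least $1/4$ under some member of $\mathcal P_n$.*

*(ii) An estimator equal to $\hat\beta^o+o_P(n^{-1/2})$ uniformly over $\mathcal P_n$ exists if and only if $n^{1/2}r_n\to0$.*

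**Remark:** The first term of $r_n$ is attained by the cepstral estimator and the second by an ordinary redescending M-estimator. The choice between them uses $s_\pm$, $\pi_n$ and $k$. The lower bound arises because a small negative echo can be attributed either to the outliers or to the error distribution. Combined with a positive shift, that echo returns to the centre of the data and imitates a change of slope.

The logarithmic separation cannot be dropped.

**Theorem 4** *Assume (B1), and let $0<\theta<1/2$. There is $c>0$ such that, if $s_+\ge n^{1/2+\theta}$ and $\pi_n\le c\log n$, then for large $n$ every estimator has error at least $cn^{-1/2+\theta/2}$ with probability at least $1/4$ under some member of $\mathcal P_n(s_+,0,\pi_n)$.*

### 3.3 High breakdown point and equivariance

For every data set, $\|\hat\beta-\tilde\beta\|\le R$. Therefore $\hat\beta$ has the same finite sample breakdown point as $\tilde\beta$, when both responses and covariates may be replaced arbitrarily.

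Adding $a+x_j^{\rm T}u$ to each response translates $Q$ by $u$. Hence $\hat\beta$ inherits regression equivariance from $\tilde\beta$. It also inherits equivariance under orthogonal transformations of the covariates, and under rescaling of the response if $M$ and $R$ are rescaled with it.

## 4 Extension to the high dimensional case

Now $p$ may be much larger than $n$. Let $S$ be the support of $\beta$, let $q\ge|S|\ge1$ be known, and put $q'=\lceil1+144K^4\rceil q$. Let $\mathcal T$ keep the $q'$ entries of a vector that are largest in absolute value and set the others to zero.

Starting from a $q$-sparse initial estimate, perform $\lceil12K^2\log n\rceil$ steps of iterative hard thresholding (Jain, Tewari and Kar, 2014):

$$b\leftarrow\mathcal T\{b-\nabla Q(b)/(3K)\}.$$

Let $\hat S=\{l:|b_l|>\lambda_n\}$. Finally, compute (2.1) on the columns in $\hat S$ with initial estimate $b_{\hat S}$, and set the other coefficients to zero. Call the result $\hat\beta$. The oracle $\hat\beta^o$ now knows both $G$ and $S$.

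**Conditions (D)**

(D1) The entries of the $x_j$ are bounded by $K$. The third moment bound in (B1) and the inequality $u^{\rm T}\Sigma_Gu\ge1/K$ hold for all unit vectors $u$ with at most $3q'$ nonzero entries.

(D2) $(q+M^2)\log p=o(n)$ and $(q\log p/n)^{1/2}\ll\lambda_n\le\min_{l\in S}|\beta_l|/2$, where $p\ge2$.

**Corollary 1** *Under (A1), (A2), (B3), (C1), (C2), (D1) and (D2), ${\rm pr}(\hat S=S)\to1$ and $\|\hat\beta-\hat\beta^o\|=o_P\{(q/n)^{1/2}\}$.*

Thus $\log p$ can grow as a power of $n$ although the errors have only two moments, and no outlier has to be identified. The proof of Lemma 1 also applies to least trimmed squares over $q$-sparse slopes, if (B4) holds for vectors with at most $2q+1$ nonzero entries.

## Supplementary material

Below, $C$ and $c$ are positive constants that do not depend on $n$. By symmetry we assume $\nu_-\le\nu_+$. The total variation norm of a signed measure is written $\|\cdot\|$.

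### S1 Proof of Lemma 1

For a unit vector $u$, at least $n/4$ good points have $|u^{\rm T}z_j|\ge1/K$. This proves the first eigenvalue bound. The second follows because $u^{\rm T}\Sigma_Gu=\min_a|G|^{-1}\sum_{j\in G}(a+u^{\rm T}x_j)^2$.

With probability tending to one, at most $\eta_0n$ errors exceed $t$ in absolute value. Then at least $h$ good points have $|\epsilon_j|\le t$, so the minimal trimmed sum of squares is at most $nt^2$. The optimal subset contains at least $h-\bar\nu n-\eta_0n\ge2\eta_0n$ of these points. If $\Delta$ is the estimation error, at least $\eta_0n$ of them have $|z_j^{\rm T}\Delta|\ge\|\Delta\|/K$. Hence $\eta_0(\|\Delta\|/K-t)_+^2\le t^2$. $\square$

### S2 Auxiliary lemmas

The criterion is unchanged if a constant is added to all responses or a constant vector to all covariates. We may therefore take $\alpha=0$ and $\sum_{j\in G}x_j=0$. The bounds in (B1) persist with a larger constant.

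Put $e_j=\exp\{{\rm i}\xi(y_j-x_j^{\rm T}b)\}$ and

$$B=\frac1n\sum_je_j,\qquad A=\frac1n\sum_jx_je_j,\qquad D=\frac1n\sum_jx_jx_j^{\rm T}e_j.$$

We have $|\xi|\le2/M$ and $v\ge1/(3M^2)$. Wherever $|B|$ is bounded away from zero,

$$\nabla Q=\frac1vE_\xi{\rm Re}\Big({\rm i}\xi\frac AB\Big),\qquad \nabla^2Q=\frac1vE_\xi\Big\{\xi^2\,{\rm Re}\Big(\frac DB-\frac{AA^{\rm T}}{B^2}\Big)\Big\}. \tag{S1}$$

Define $B_\pm$, $A_\pm$ and $D_\pm$ by the same sums, restricted to the positive or negative shifts, with $e_j$ replaced by $e^{{\rm i}\xi\gamma_j}$. Put

$$g=|G|/n,\qquad B_0=g+B_++B_-,\qquad A_0=A_++A_-.$$

The moduli of $B_0$ and $g+B_\pm$ are at least $1-2\bar\nu$.

Let $\mathcal W_+$ be the set of functions $W(\xi)=\int e^{{\rm i}\xi t}\mu(dt)$, where $\mu$ is a finite signed measure on $[\pi_n,\infty)$, with $\|W\|=\|\mu\|$. Define $\mathcal W_-$ in the same way with $(-\infty,-\pi_n]$. Each class is closed under products, and the norm is submultiplicative.

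**Lemma 2** *Let $\pi_n\ge eM\ell$ and $W\in\mathcal W_\pm$.*

*(a) $|E_\xi\{(M\xi)^rW\}|\le4\|W\|/n$ for $r=1,2$.*

*(b) $W/(g+B_\pm)$ belongs to $\mathcal W_\pm$ and has norm at most $\|W\|/(1-2\bar\nu)$.*

*Proof.* Expand $(M\xi)^r$ into monomials in the $U_m$. The coefficients sum to $2^r$, and each monomial involves at most two variables. By independence, for $|t|\ge\pi_n$,

$$|E_\xi\{(M\xi)^re^{{\rm i}\xi t}\}|\le4\Big|\frac{\sin\{t/(M\ell)\}}{t/(M\ell)}\Big|^{\ell-2}\le4e^{-(\ell-2)}\le\frac4n.$$

Integrating against $\mu$ gives (a). Part (b) follows from the series $g^{-1}\sum_{r\ge0}W(-B_\pm/g)^r$, since $\|B_\pm\|\le\nu_\pm$ and $g-\nu_\pm\ge1-2\bar\nu$. $\square$

Let $\mathcal E$ be the event that $n^{-1}\sum_j\min(1,|\epsilon_j|/M)\le\tau_M+n^{-1/4}$. By Hoeffding's inequality, ${\rm pr}(\mathcal E)\to1$. Put

$$\kappa=\tau_M+R/M+\nu_-+n^{-1/4}.$$

**Lemma 3** *Assume (B1) and $\pi_n\ge eM\ell$, and let $\kappa$ be below a small constant depending on $K$ and $\bar\nu$. On $\mathcal E$, for all $\|b-\beta\|\le2R$, we have $|B|\ge c$ for all $|\xi|\le2/M$, and $\|\nabla^2Q(b)-\Sigma_G\|\le C\kappa^{1/3}$.*

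*Proof.* Let $e_j^*=e^{{\rm i}\xi\gamma_j}$ if $\gamma_j\ge0$, and $e_j^*=0$ otherwise. Put $\theta_j=|e_j-e_j^*|\le2$. For $\gamma_j\ge0$,

$$\theta_j\le2\min(1,|\epsilon_j|/M)+2|x_j^{\rm T}(b-\beta)|/M.$$

Hence $n^{-1}\sum_j\theta_j\le C\kappa$. By Hölder's inequality and (B1), for every unit vector $u$,

$$n^{-1}\sum_j|u^{\rm T}x_j|^r\theta_j\le C\kappa^{1/3},\qquad r=0,1,2.$$

Replacing $e_j$ by $e_j^*$ turns $(B,A,D)$ into $(g+B_+,\ A_+,\ g\Sigma_G+D_+)$. This gives $|B|\ge c$. It also shows that $u^{\rm T}(D/B-AA^{\rm T}/B^2)u$ is within $C\kappa^{1/3}$ of $u^{\rm T}\Sigma_Gu+W$, where

$$W=\frac{u^{\rm T}D_+u-B_+u^{\rm T}\Sigma_Gu}{g+B_+}-\frac{(u^{\rm T}A_+)^2}{(g+B_+)^2}.$$

By Lemma 2(b), $W\in\mathcal W_+$ and $\|W\|\le C$. By Lemma 2(a), its contribution to (S1) is $O(1/n)$. $\square$

Let $\phi(\xi)=Ee^{{\rm i}\xi\epsilon_1}$. Then $|\phi-1|\le2\tau_M\le1/2$ when $\kappa$ is small. The variables $w_j=e^{{\rm i}\xi\epsilon_j}/\phi-1$ are independent, have mean zero and are bounded by 3. Define

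$$B_1=\frac1n\sum_je^{{\rm i}\xi\gamma_j}w_j,\qquad T=\frac1n\sum_jd_jw_j,\qquad d_j=e^{{\rm i}\xi\gamma_j}\Big(\frac{x_j}{B_0}-\frac{A_0}{B_0^2}\Big).$$

The vectors $d_j$ do not depend on the errors, and $\|d_j\|_\infty\le C$.

**Lemma 4** *Under the conditions of Lemma 3, on $\mathcal E$, we have $|B_0+B_1|\ge c$ and*

$$\nabla Q(\beta)=\frac1vE_\xi{\rm Re}\Big({\rm i}\xi\,T\frac{B_0}{B_0+B_1}\Big)+a_n,\q\quad\|a_n\|_\infty\le CM(\nu_+\nu_-+n^{-1}). \tag{S2}$$

*Proof.* At $b=\beta$ we have $B=\phi(B_0+B_1)$ and $A=\phi(A_0+A_1)$, where $A_1=n^{-1}\sum_jx_je^{{\rm i}\xi\gamma_j}w_j$. Thus $|B_0+B_1|\ge|B|\ge c$. The factor $\phi$ cancels from the ratio, and

$$\frac AB=\frac{A_0}{B_0}+T\frac{B_0}{B_0+B_1}.$$

Let $a_n$ be the contribution of $A_0/B_0$ to (S1). Since $\|A_\pm\|_\infty\le C\nu_\pm$ and $|B_\mp|\le\nu_\mp$,

$$\Big\|\frac{A_0}{B_0}-\frac{A_+}{g+B_+}-\frac{A_-}{g+B_-}\Big\|_\infty\le C\nu_+\nu_-.$$

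By Lemma 2, each of the two subtracted terms contributes $O(M/n)$ to each coordinate of $a_n$. Finally, $|\xi|/v\le6M$. $\square$

### S3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Work on the intersection of $\mathcal E$ with the event in (B3). If $\nu_->c_0$, then $\nu_+\nu_->c_0^2$, and the result follows from $\|\hat\beta-\beta\|\le2R\le2c_0M$.

Otherwise $\kappa\le2c_0+n^{-1/4}$. For small $c_0$ and large $n$, Lemma 3 and (B2) give $\nabla^2Q\succeq I/(2K)$ on the ball in (2.1), which contains $\beta$. Optimality gives $\nabla Q(\hat\beta)^{\rm T}(\hat\beta-\beta)\le0$, so

$$\|\hat\beta-\beta\|\le2K\|\nabla Q(\beta)\|. \tag{S3}$$

For each $\xi$, independence gives

$$E\|T\|^2\le Cp\,E|w_1|^2/n,\qquad E|B_1|^2\le E|w_1|^2/n. \tag{S4}$$

Combine (S2)–(S4) with Fubini's theorem and Markov's inequality. $\square$

*Proof of Theorem 2.* Now $\kappa\to0$, because $\tau_M\le E|\epsilon_1|/M$ and $\nu_-^2\le\nu_+\nu_-\to0$. Put $Z=|G|^{-1}\sum_{j\in G}x_j\epsilon_j$. Then $\hat\beta^o-\beta=\Sigma_G^{-1}Z$ and $\|Z\|=O_P\{(p/n)^{1/2}\}$. We claim that

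$$\|\nabla Q(\beta)+Z\|=o_P\{(p/n)^{1/2}\}. \tag{S5}$$

By (C1) and (C2), $\|a_n\|=o\{(p/n)^{1/2}\}$.

Write $e^{{\rm i}\xi\epsilon_j}=1+{\rm i}\xi\epsilon_j+\zeta_j$, where $|\zeta_j|\le\min(\xi^2\epsilon_j^2/2,\ 2|\xi\epsilon_j|)$. By (A2), $E|\zeta_j|^2=o(M^{-2})$ and $\phi\to1$, uniformly in $\xi$. Since $w_j=({\rm i}\xi\epsilon_j+\zeta_j-E\zeta_j)/\phi$, it follows that

$$E|w_j|^2=O(M^{-2}),\qquad E|w_j-{\rm i}\xi\epsilon_j|^2=o(M^{-2}).$$

We make two replacements in (S2). First, replace $B_0/(B_0+B_1)$ by 1. The error is at most $CME_\xi(\|T\||B_1|)$, which is $O_P\{p^{1/2}/(Mn)\}$ by (S4). Second, replace $w_j$ by ${\rm i}\xi\epsilon_j$ in $T$. The differences are independent with mean zero, so this error is $o_P\{(p/n)^{1/2}\}$. What remains is

$$-\frac1n\sum_jc_j\epsilon_j,\qquad c_j=\frac1vE_\xi(\xi^2{\rm Re}\,d_j).$$

For $\gamma_j\ge0$, replace $(A_0,B_0)$ in $d_j$ by $(A_+,\ g+B_+)$. This changes each coordinate by $O(\nu_-)$. By Lemma 2(b), the result equals $x_j1(j\in G)/g$ plus a vector of elements of $\mathcal W_+$ with bounded norms. Lemma 2(a) then gives

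$$\|c_j-x_j1(j\in G)/g\|_\infty\le C(\nu_-+n^{-1}).$$

For the remaining $s_-$ indices, $\|c_j\|_\infty\le C$. Therefore

$$E\Big\|\frac1n\sum_jc_j\epsilon_j-Z\Big\|^2\le\frac{Cp}{n}(\nu_-+n^{-2})=o(p/n),$$

which proves (S5).

By (S3) and (S5), $\|\hat\beta-\beta\|=o_P(1)$. So $\hat\beta$ is an interior point of the ball with probability tending to one, and then $0=\nabla Q(\beta)+\bar H(\hat\beta-\beta)$. Here $\bar H$ is the average Hessian on the segment from $\beta$ to $\hat\beta$, and $\|\bar H-\Sigma_G\|\to0$ by Lemma 3. Together with (S5), this proves the theorem. $\square$

### S4 Proof of Theorem 3

**Upper bounds.** The error distributions in $\mathcal P_n$ satisfy (A2). By Lemma 1, least trimmed squares satisfies (B3), including for the intercept, with a constant $R$. We take $M$ to be a large constant for part (i). For part (ii), we let $M\to\infty$ so slowly that (C1) holds and $Mn^{1/2}r_n\to0$. When $r_n=\nu_+\nu_-$, Theorems 1 and 2 give both conclusions.

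When $r_n=\nu\pi_n^{-2k}$, let $\rho$ be a smooth even function that equals $t^2/2$ on $[-1,1]$ and is constant outside $[-2,2]$. Minimize

$$\frac{M^2}{n}\sum_j\rho\Big(\frac{y_j-a-x_j^{\rm T}b}{M}\Big)$$

over $(a,b)$ within distance $R$ of the initial fit. Put $\psi(t)=M\rho'(t/M)$.

Since $\rho''$ is bounded and Lipschitz and $\rho''(\gamma_j/M)=1(j\in G)$, the Hessian on this ball differs from $n^{-1}\sum_{j\in G}z_jz_j^{\rm T}$ by at most $C(M^{-1}+n^{-1/4})$ on $\mathcal E$.

For $|a|\le1$ we have $|E\psi(\epsilon_1-a)+a|\le C/M$. Hence some $a_0$ with $|a_0|\le C/M$ satisfies $E\psi(\epsilon_1-a_0)=0$. At $(\alpha+a_0,\beta)$ the gradient is

$$-n^{-1}\sum_jz_j\psi(\gamma_j+\epsilon_j-a_0).$$

The good terms have mean zero and bounded variance. When $M\to\infty$, $\psi(\epsilon_j-a_0)-\epsilon_j$ has mean zero and variance tending to zero.

An outlier term is $O(M)$ and vanishes unless $|\epsilon_j|\ge\pi_n/2$. The outliers therefore contribute a mean of order at most $M\nu\pi_n^{-2k}$, and a variance of order at most $M^2\pi_n^{-2k}/n=o(1/n)$. The strong convexity and expansion arguments of Section S3 now give both conclusions.

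**Lower bounds.** Normal errors without outliers give the usual two point lower bound $cn^{-1/2}$. It remains to consider a subsequence on which $r_n\ge cn^{-1/2}$. On it, $s_+\ge s_-\to\infty$. Like Cai and Jin (2010), we match characteristic functions on an interval, but here the two hypotheses also have different error distributions.

By rescaling the response, we may replace the moment bound 1 by any large constant. From here to the end of Section S5, products of measures denote convolutions, $\delta_t$ is a point mass, and $I_t$ is Lebesgue measure on $[0,t]$.

*Step 1: a base density and a short kernel.* Let $f$ be the density proportional to $[\sin\{t/(2r)\}/t]^{2r}$, for an integer $r>k+1$. It has a finite moment of order $2k$, and its Fourier transform vanishes outside $[-1,1]$.

Let $\chi_0$ be a real Schwartz function whose Fourier transform equals 1 on $[-2,2]$. Define $\chi$ pointwise by

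$$\chi(t)=\chi_0(t)\{e^{-t^2/(2\pi_n)}-e^{-\pi_n/8}\}_+.$$

It is supported on $[-\pi_n/2,\pi_n/2]$ and satisfies $\|\chi'\|_1\le C$. For $|\omega|\le1$, convolution with the function $t\mapsto\chi_0(t)e^{{\rm i}\omega t}$ leaves $f$ unchanged. Averaging over $\omega\sim N(0,1/\pi_n)$, and allowing for the truncation in the definition of $\chi$, gives

$$\|f-f\chi\|_1\le Ce^{-\pi_n/8}. \tag{S6}$$

Since $\chi'$ integrates to zero, $\chi'=m(P_1-P_0)$ for some $0<m\le C$ and probability measures $P_0,P_1$ on $[-\pi_n/2,\pi_n/2]$. Note that $\chi'I_t=\chi(\delta_0-\delta_t)$.

*Step 2: two error distributions.* For small constants $c_1,c_2>0$, put

$$\eta=c_1\min(\nu_-,\pi_n^{-2k}),\qquad \Delta=c_2\eta\nu_+,\qquad L=3\pi_n.$$

Then $\Delta$ has the same order as $r_n$. For $i=0,1$, let

$$J_i=(1-\eta)\delta_0+\eta P_i\delta_{-L},\qquad F_i=fJ_i.$$

Since $\eta\pi_n^{2k}\le c_1$, both $F_i$ have bounded central moments of order $2k$. Their means are absorbed into the intercept.

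*Step 3: two distributions of shifts.* For $0\le t\le2K\Delta$, let $V=(m/\eta)I_t$. For small $c_2$, we have $t\le1$ and $\|V\|\le\nu_+/2$. Define the signed measure

$$N=\frac{\delta_0-\eta P_1V}{1-\eta}+V\delta_L+\frac{\eta^2}{(1-\eta)^2}(P_0+P_1)P_1V\delta_{-L}.$$

Multiplying out gives

$$J_iN=\delta_0+\eta(P_i-P_1)V+(1-\eta)V\delta_L+S_i,$$

where

$$S_i=\frac{\eta}{1-\eta}(P_i+\eta P_{1-i}P_1V)\delta_{-L}+\frac{\eta^3}{(1-\eta)^2}P_i(P_0+P_1)P_1V\delta_{-2L}.$$

The measures $S_0$ and $S_1$ are nonnegative and supported on $(-\infty,-\pi_n]$. They have the same mass, which is at most $2\eta\le\nu_-/2$ if $c_1\le1/4$.

With a common normalizing constant $c_t\le1$, define the probability measures

$$H_{0,t}=c_t\{\delta_0+(1-\eta)V\delta_L+S_1\},\qquad H_{1,t}=c_t\big[\delta_0+\{(1-\eta)V\delta_L+S_0\}\delta_{-t}\big].$$

Each gives mass at most $\nu_+/2$ to $[\pi_n,\infty)$, at most $\nu_-/2$ to $(-\infty,-\pi_n]$, and the rest to zero. Because $\eta(P_0-P_1)V=\chi(\delta_t-\delta_0)$,

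$$H_{0,t}=c_tJ_1N,\qquad H_{1,t}\delta_t=c_tJ_0N+c_t(\delta_0-\chi)(\delta_t-\delta_0).$$

Thus $F_0H_{0,t}$ and $F_1H_{1,t}\delta_t$ share the term $c_tfJ_0J_1N$, and (S6) gives

$$\|F_0H_{0,t}-F_1H_{1,t}\delta_t\|\le Ce^{-\pi_n/8}. \tag{S7}$$

*Step 4: testing.* Put $t_j=\Delta(x_{j1}+K)$. Under hypothesis $i\in\{0,1\}$, draw all $\gamma_j\sim H_{i,t_j}$ and $\epsilon_j\sim F_i$ independently. Set $y_j=\gamma_j+\epsilon_j$ under hypothesis 0, and $y_j=t_j+\gamma_j+\epsilon_j$ under hypothesis 1. The first slope is respectively 0 and $\Delta$.

Since $s_\pm\to\infty$, Chebyshev's inequality shows that the realized shifts define a member of $\mathcal P_n$ with probability tending to one. By (S7), the two laws of $y$ are at total variation distance at most $Cne^{-\pi_n/8}\to0$. Hence every estimator has error at least $\Delta/2$ with probability at least $1/2-o(1)$ under some member of $\mathcal P_n$. This proves (i).

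For necessity in (ii), suppose that $\check\beta=\hat\beta^o+o_P(n^{-1/2})$ uniformly. Given admissible shifts, $\hat\beta^o_1-\beta_1$ is a weighted sum of centred errors, with weights $O(1/n)$ and variance of exact order $1/n$. Lyapunov's theorem applies because $k>1$. As $n^{1/2}\Delta$ is bounded away from zero, the probability that $\check\beta_1>\Delta/2$ is eventually at most $1/2-c$ under hypothesis 0 and at least $1/2+c$ under hypothesis 1. This contradicts the total variation bound. $\square$

### S5 Proof of Theorem 4

After rescaling as above, use the error density $f$ under both hypotheses. Bernstein's inequality states that an integrable function whose Fourier transform vanishes outside $[-1,1]$ satisfies $\|f^{(r)}\|_1\le\|f\|_1$ for all $r$ (Boas, 1954, Chapter 11).

Put $N=\lfloor(\theta/6)\log n\rfloor$, $a=e^{-12/\theta}/9$ and $\partial=\delta_0-\delta_a$. Then $\|f\partial^r\|_1\le a^r$ and $\|f'\partial^r\|_1\le a^r$. Define

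$$\mu=\sum_{r=N}^{2N}\binom{2N}{r}\delta_{ra}\partial^{2N-r},\qquad \Lambda=\frac1a\sum_{r=1}^N\frac{\partial^r}{r}.$$

The measure $\mu$ is supported on $[Na,\infty)$ and has norm at most $9^N$. Expanding $(\delta_a+\partial)^{2N}=\delta_0$ shows that $\|f'-f'\mu\|_1\le(4a)^N$.

The measure $\Lambda$ is supported on $[0,\infty)$, has total mass zero, and has norm at most $2^{N+1}/a$. Taking Fourier transforms in the series for the logarithm gives $af'=\sum_{r\ge1}f\partial^r/r$. Hence $\|f'-f\Lambda\|_1\le a^N$.

For $0\le t\le1$, let $\omega=I_t\Lambda\mu$. Since $f(\delta_0-\delta_t)=f'I_t$,

$$\|f(\delta_0-\delta_t)-f\omega\|_1\le2(9a)^N\le Cn^{-2}.$$

The positive and negative parts $\omega^\pm$ have equal mass, which is at most $t18^N/a\le tn^{\theta/2}/a$. Let $H_{0,t}$ and $H_{1,t}$ be the probability measures proportional to $\delta_0+\omega^-$ and $\delta_0+\omega^+\delta_{-t}$. Their nonzero values are at least $Na-1$, which exceeds $\pi_n$ for small $c$ and large $n$. Moreover, $\|fH_{0,t}-fH_{1,t}\delta_t\|\le Cn^{-2}$.

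Take $\Delta$ to be a small multiple of $n^{-1/2+\theta/2}$. For $t\le2K\Delta$, each $H_{i,t}$ gives mass at most $\nu_+/2$ to nonzero shifts. The testing argument of Section S4 completes the proof. $\square$

### S6 Proof of Corollary 1

The event $\mathcal E$ does not involve the design. Lemma 3 therefore holds simultaneously for all sets $J\supseteq S$ of at most $3q'$ columns. For large $n$, the Hessian restricted to such a set has eigenvalues in $[1/(2K),\,3K]$ at all points supported on $J$ within distance $2R$ of $\beta$.

The proof of Lemma 4 is coordinatewise, so (S2) holds for all $p$ coordinates. Each coordinate of $T$ is an average of independent, bounded, centred variables with variance $O(M^{-2})$. Bernstein's exponential inequality and a union bound give

$$E\|T\|_\infty\le C\{M^{-1}(\log p/n)^{1/2}+\log p/n\}.$$

By (S2), (C1), (C2) and (D2), it follows that $\|\nabla Q(\beta)\|_\infty=O_P\{(\log p/n)^{1/2}\}$.

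Let $w=b-\nabla Q(b)/(3K)$, and let $I$ be the set of coordinates kept by $\mathcal T$. If $q'<p$, the set $I\setminus S$ has at least $q'-q$ coordinates, each dominating every coordinate in $S\setminus I$. If $q'\ge p$, then $S\setminus I$ is empty. In both cases,

$$\|w_{S\setminus I}\|\le\|(w-\beta)_{I\setminus S}\|/(12K^2).$$

Since $\mathcal T(w)-\beta=(w-\beta)_{I\cup S}-w_{S\setminus I}$, the Hessian bounds with $J=I\cup S\cup{\rm supp}(b)$ give

$$\|\mathcal T(w)-\beta\|\le\Big(1+\frac1{12K^2}\Big)\Big(1-\frac1{6K^2}\Big)\|b-\beta\|+Cq^{1/2}\|\nabla Q(\beta)\|_\infty.$$

The product of the two factors is at most $1-1/(12K^2)$, and the last term is $o_P(1)$. By induction, all iterates stay within distance $R$ of $\beta$ with probability tending to one. The final iterate has error at most

$$R/n+O_P\{(q\log p/n)^{1/2}\}=o_P(\lambda_n).$$

Thus ${\rm pr}(\hat S=S)\to1$. Theorem 2, applied to the columns in $S$ with initial estimate $b_S$, gives the second conclusion. $\square$
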